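# Exponential Lower Bounds for Controlled Linear Programs Expressing Maximum Flow with Unbounded Capacities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a controlled linear program, each constraint bounds a variable from above by an affine function with nonnegative coefficients, and a controller decides which of certain constraints to keep. Björklund, Svensson, and Vorobyov used such programs to unify several classes of infinite games, and asserted that Maximum Flow cannot be written in this form. We prove a quantitative version of their assertion, with no complexity assumption. It concerns programs that take the capacities as inputs with nonnegative coefficients, and whose optimum equals the maximum flow value for all positive integer capacities.

Join a source and a sink to all vertices of a bounded-degree graph with $n$ vertices and treewidth $\tau$. Every such program for this network has $2^{\Omega(\tau)}$ constraints, and $O(\tau2^\tau n)$ suffice. On cubic expanders the size remains $2^{\Omega(n)}$ even if $\delta n$ variables may occur with negative coefficients, for a constant $\delta>0$. The usual linear program has size $O(n)$. In the same model, minimum cost assignment needs $\binom{n}{\lfloor n/2\rfloor}$ constraints, which is optimal up to a polynomial factor. The bounds apply in particular to $(\min,\max,+)$ circuits, discounted games, and stopping stochastic games.

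If the capacities are restricted to $b$ bits, the shortest program for the networks above has encoding length $(n+\min(b,2^\tau))^{\Theta(1)}$.

## Contents

1. Introduction
2. Controlled Linear Programs with Inputs
3. Eliminating the Controller
4. A Lower Bound Criterion
5. Maximum Flow
6. Assignment and Traveling Salesman
7. Bounded Capacities
8. Conclusions

## 1 Introduction

Shortest paths, Markov decision processes, and discounted games can all be solved by finding the largest solution of a system of monotone inequalities. The *Controlled Linear Programming Problem* (CLPP) of Björklund, Svensson, and Vorobyov [3] is a common framework for such systems. Its constraints have the form $x_i\le p(x)+w$, where $p$ is linear with nonnegative coefficients. For some variables a controller keeps just one constraint, trying to make the resulting optimum large. The guiding question of [3] is how far this approach extends to other optimization problems. Two examples show what is at issue.

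**Paths and Flows.** Given arc lengths $c$, the distance from $s$ to $t$ is the maximum of $x_s$ subject to $x_t\le0$ and $x_u\le x_v+c_{uv}$ for all arcs $uv$. One small monotone system serves for all lengths. Maximum Flow also has one small linear program for all capacities, but its conservation constraints have negative coefficients.

Section 2.11 of [3] asserts that no change of representation removes these coefficients. The evidence offered is that a controlled version of Maximum Flow is NP-hard. This does not settle the matter, since the complexity of the unrestricted CLPP is left open there. A proof must deal with auxiliary variables, cyclic dependencies, arbitrary real coefficients, and exponentially many controller strategies.

We give such a proof. A *system* is a CLPP instance whose right-hand sides may also contain inputs $c_e$, with nonnegative coefficients. We allow some variables to be *negated*, that is, to occur with negative coefficients, and call the system *monotone* if none is. In results 1–4, one system must have the correct optimum for all positive integer inputs. An additive error $o(\|c\|)$ is tolerated.

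1. **Treewidth determines the size** (Theorem 5.1). Let $H$ have $n$ vertices, bounded degree, and treewidth $\tau$, and join a source and a sink to all its vertices. A monotone system for the maximum flow value needs $2^{\Omega(\tau)}$ constraints. Dynamic programming gives one of size $O(\tau2^\tau n)$.
2. **Linearly many variables must be negated** (Corollary 5.2). If $H$ is a cubic expander, a system with at most $\delta n$ negated variables has size $2^{\Omega(n)}$, for a constant $\delta>0$. The network has only $O(n)$ edges, so both orders of growth are optimal.
3. **Assignment needs $2^n$ constraints, up to a polynomial factor** (Theorem 6.1). A monotone system for minimum cost assignment has at least $\binom n{\lfloor n/2\rfloor}$ constraints. For the directed traveling salesman problem the bound is smaller by a factor $n$.
4. **The controller does not help with linear programs in equality form** (Corollary 3.2). In a system for minimizing over a polytope $\{\ell\ge0:A\ell=a\}$, control can be removed without adding constraints.
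5. **Bounded capacities** (Corollary 7.3). For the networks in result 1 and capacities of $b$ bits, the shortest rational monotone system has encoding length polynomially related to $n+\min(b,2^\tau)$.

The proofs examine inputs on which many solutions are optimal at once. For Maximum Flow, these are capacity vectors that already form an acyclic flow. Near a generic such input we fix the controller's strategy and label each variable by a linear functional. Every minimum cut then yields a derivation of the flow value from the labels. A majority argument finds a step in each derivation that can serve only exponentially few of the cuts.

**Tropical Circuits.** Jerrum and Snir [10] proved tight bounds for assignment and the traveling salesman problem in $(\min,+)$ circuits. Hertrich and Stargalla [9] obtained $2^{\Omega(n)}$ for maximum weight assignment in $(\max,+)$ circuits with scalar multiplication. Korhonen [13] proved that $(\max,+)$ circuits for weighted independent set on a bounded-degree graph have size exponential in its treewidth. These are the closest predecessors of our results. All three models are acyclic and use only one of $\min$ and $\max$.

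Allowing both operations can shrink a circuit exponentially, as Jukna and Seiwert [12] showed for spanning trees; see [11] for a survey. For assignment in $(\min,\max,+)$ circuits, the best earlier bound we know of comes from monotone Boolean circuits for matching [4, 14], and is exponential in about $\sqrt n$. With unrestricted subtraction, Maximum Flow has circuits of polynomial size [8].

**Novelty.** To our knowledge, the lower bounds in results 1 and 3 are new even for acyclic $(\min,\max,+)$ circuits. The count of constraints in a basic solution, used in Section 4, is classical for Leontief systems [16] and is related to the nonsingularity lemma of [3, Section 6.1]. The majority argument is in the spirit of the balanced decompositions of [10] and of width bounds for resolution [1]. It needs no ordering of the steps, which is why it applies to cyclic systems.

## 2 Controlled Linear Programs with Inputs

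### 2.1 Systems

**Definition 2.1** *A* system *$S$ has inputs $c=(c_e)_{e\in E}$, variables $x=(x_1,x_2,\dots)$, and finitely many constraints*
$$x_i\le p(x)+q(c)+w .$$
*Here $p,q$ are homogeneous linear functions with real coefficients, those of $q$ are nonnegative, and $w\in\mathbb R$. Some variables are* controlled, *and each of these is the left-hand side of at least one constraint.*

*A* strategy *$\sigma$ keeps one constraint for each controlled variable and all constraints of the other variables. Call the result $S(\sigma)$, and put*
$$\mathrm{val}(c)=\max_\sigma\ \sup\{x_1: x\text{ satisfies }S(\sigma)\text{ at }c\},\qquad \sup\emptyset=-\infty .$$

*A variable is* negated *if it has a negative coefficient in some $p$. A system without negated variables is* monotone. *The* size *of $S$ is the number of constraints plus the number of nonzero coefficients in all the $p$ and $q$.*

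For fixed $c$, a monotone system is a CLPP instance. The target $1^Tx$ of [3], or any other nonnegative target, costs one more variable and constraint. An inequality $0\le p(x)+q(c)+w$ can be written by adding a fresh variable to both sides.

Write $S(\sigma)$ as $Mx\le Bc+w$, with rows indexed by constraints $\kappa$. Then $B\ge0$, and:

> (★) In each row of $M$, the only non-negated variable that can have a positive entry is the left-hand side of that constraint.

### 2.2 The Asymptotic Value

Call $\sigma$ *admissible* if $S(\sigma)$ is feasible for some input. Its dual polyhedron is
$$Y_\sigma=\{y\ge0: y^TM=(1,0,\dots,0)\}.$$
For $c\ge0$ the vector $x=0$ satisfies $Mx\le Bc$. Linear programming duality therefore gives
$$Z_\sigma(c):=\sup\{x_1:Mx\le Bc\}=\min\{y^TBc: y\text{ a vertex of }Y_\sigma\},\tag{1}$$
where $\min\emptyset=+\infty$. A vector is *positive* if all its entries are.

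**Lemma 2.2** *For positive $c$, the limit $Z(c)=\lim_{\mu\to\infty}\mathrm{val}(\mu c)/\mu$ exists and equals the maximum of $Z_\sigma(c)$ over admissible $\sigma$.*

**Proof.** Since $B\ge0$, each admissible $S(\sigma)$ is feasible at $\mu c$ for large $\mu$. For such $\mu$, duality gives
$$\mathrm{val}(\mu c)=\max_{\sigma\text{ admissible}}\ \ \min_{y\text{ vertex of }Y_\sigma}\ (\mu\,y^TBc+y^Tw).\tag{2}$$
Divide by $\mu$ and take the limit. □

We consider minimization problems, that is, functions
$$f(c)=\min_{\ell\in\mathcal F}\ \ell^Tc,\tag{3}$$
where $\mathcal F$ is a finite nonempty set of nonnegative vectors. A set $F\subseteq E$ is identified with its incidence vector, and $c(F)=\sum_{e\in F}c_e$. The maximum flow value has this form, with $\mathcal F$ the family of cuts.

**Definition 2.3** *A system* expresses *$f$ if $Z(c)=f(c)$ for every positive $c$.*

If $\mathrm{val}(c)=f(c)$ for all positive integer vectors $c$, then the system expresses $f$. Indeed, $Z$ and $f$ then agree on these vectors, and both are continuous and positively homogeneous. The same holds if $\mathrm{val}(c)=f(c)+o(\|c\|)$.

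### 2.3 Circuits and Games as Systems

A circuit with gates $\min$, $\max$, $+$, constants, and multiplication by nonnegative scalars is a monotone system. A $\min$ gate is an uncontrolled variable with two constraints, and a $\max$ gate is a controlled one. Discounted games and stopping simple stochastic games are monotone systems too, provided the rewards are nondecreasing affine functions of the inputs [3, Section 2.3].

**Remark 2.4** The lower bounds of Sections 4–6 use only that the programs $S(\sigma)$ form a finite family, and they bound the size of one member. So they also cover the value of a mean payoff game whose weights $w_{uv}(c)$ are nondecreasing affine functions of $c$. For each positional strategy of Max, maximize $T$ subject to $x_u\le x_v+w_{uv}(c)-T$ on the arcs that remain reachable from the initial vertex. The optimum is the least mean weight of a reachable cycle, and the largest of these optima is the value of the game [6]. Only $T$ is negated.

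## 3 Eliminating the Controller

### 3.1 Terminology and Notation

Let $f$ be as in (3). Fix a linear subspace $\Lambda\subseteq\mathbb R^E$ containing a positive vector, and a functional $\varphi$ in its dual space $\Lambda^*$, such that $f(c)=\varphi(c)$ for all positive $c\in\Lambda$. Call $\ell\in\mathcal F$ *tight* if $\ell^Tc=\varphi(c)$ for all $c\in\Lambda$.

Let $\chi_e\in\Lambda^*$ be the coordinate functional $c\mapsto c_e$. For $F\subseteq E$, let $\langle F\rangle$ be the span of $\{\chi_e:e\in F\}$. Equivalently, $\langle F\rangle$ consists of the functionals that vanish on $\{c\in\Lambda:c_e=0\text{ for all }e\in F\}$.

### 3.2 Labels

**Lemma 3.1** *Suppose $S$ expresses $f$. Then there are a strategy $\sigma$, a set $K$ of constraints of $S(\sigma)$, and a* label *$\beta_j\in\Lambda^*$ for each variable, with the following properties.*

1. *$\beta_1=\varphi$, and for every $\kappa\in K$,*
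$$\sum_jM_{\kappa j}\beta_j=\sum_eB_{\kappa e}\chi_e .\tag{4}$$
2. *For every tight $\ell$ and every $u\ge0$, some vertex $y$ of $Y_\sigma$ has support in $K$ and satisfies $y^TBu\le\ell^Tu$.*

**Proof.** Consider the finitely many functions $c\mapsto y^TBc$, where $y$ is a vertex of $Y_\sigma$ and $\sigma$ is admissible. Choose a positive $c^0\in\Lambda$ such that any of these functions that agrees with $\varphi$ at $c^0$ agrees with it on all of $\Lambda$. This only requires avoiding finitely many proper subspaces of $\Lambda$.

By Lemma 2.2, some admissible $\sigma$ has $Z_\sigma(c^0)=\varphi(c^0)$. Call a vertex of $Y_\sigma$ *active* if it attains the minimum in (1) at $c^0$. Let $K$ be the union of the supports of the active vertices. For all $c\in\mathbb R^E$ close to $c^0$, the minimum in (1) is attained at an active vertex. If also $c\in\Lambda$, then every active vertex attains it, and it equals $\varphi(c)$.

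Choose a basis $c^1,\dots,c^r$ of $\Lambda$ close to $c^0$. Let $x^h$ maximize $x_1$ subject to $Mx\le Bc^h$, and define $\beta_j$ by $\beta_j(c^h)=x^h_j$. Then $\beta_1=\varphi$. By complementary slackness, each $x^h$ satisfies the rows in $K$ with equality. This gives (4).

Finally, for small $\varepsilon>0$,
$$\varphi(c^0)+\varepsilon\min_{y\text{ active}}y^TBu=Z_\sigma(c^0+\varepsilon u)\le f(c^0+\varepsilon u)\le\varphi(c^0)+\varepsilon\,\ell^Tu .$$
This proves the second property. □

### 3.3 Linear Programs in Equality Form

**Corollary 3.2** *Let $P=\{\ell\ge0:A\ell=a\}$ be nonempty and bounded, and suppose $S$ expresses $f(c)=\min_{\ell\in P}\ell^Tc$. Then some subset of the constraints of $S$, with the constant terms set to zero and no variable controlled, has optimum exactly $f(u)$ for every real $u\ge0$.*

**Proof.** Let $\Lambda$ be the row space of $A$. No nonzero $\ell\ge0$ has $A\ell=0$, so $\Lambda$ contains a positive vector by Gordan's theorem. All points of $P$ define the same functional $\varphi$ on $\Lambda$, and every nonnegative vector defining $\varphi$ lies in $P$.

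Keep the constraints in $K$ from Lemma 3.1. By duality, the optimum at $u$ is the minimum of $y^TBu$ over $y\in Y_\sigma$ supported in $K$. Summing (4) with weights $y$ shows that $B^Ty$ defines $\varphi$, so $B^Ty\in P$. Thus the optimum is at least $f(u)$. Every vertex of $P$ is tight, so the second property of the lemma gives the reverse inequality. □

## 4 A Lower Bound Criterion

Keep $f,\Lambda,\varphi$ as in Section 3.1, and assume that $\mathcal F$ is a family of sets.

**Definition 4.1** *A* test *is any function $\lambda:\Lambda^*\to\mathbb R$ with $\lambda(\varphi)=1$ and $\lambda(\chi_e)=0$ for all $e$. A subspace of $\Lambda^*$ is* bad *if the restriction of $\lambda$ to it is not linear.*

The $\chi_e$ span $\Lambda^*$, so no test is linear on the whole space. Fix a test and a random tight set $F$, and define
$$p=\sup_{V\text{ bad}}\Pr\big[V\subseteq\langle F\rangle\big],\qquad p_r=\sup_{\dim V\le r}\Pr\big[V\cap\langle F\rangle\text{ is bad}\big].$$

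Both theorems below start from Lemma 3.1. For a constraint $\kappa$ of $S(\sigma)$, put
$$V_\kappa=\mathrm{span}\big(\{\beta_j:M_{\kappa j}\ne0\}\cup\{\chi_e:B_{\kappa e}\ne0\}\big).$$
These subspaces do not depend on $F$.

For a tight set $F$, apply the second property of the lemma with $u$ the incidence vector of $E\setminus F$. We obtain a vertex $y$ with $y^TBu=0$, which we call a *certificate* for $F$. Since $B\ge0$, the constraints in its support contain only inputs from $F$. For these constraints, the right-hand side of (4) lies in $\langle F\rangle$.

### 4.1 Monotone Systems

**Theorem 4.2** *A monotone system expressing $f$ has at least $1/p$ constraints.*

**Proof.** By the union bound, it suffices to find for every tight $F$ a constraint $\kappa$ such that $V_\kappa$ is bad and contained in $\langle F\rangle$.

Let $y$ be a certificate for $F$, with support $R$. Since $y$ is a vertex, the rows of $M$ in $R$ are linearly independent. Let $I$ be the set of columns with a nonzero entry in these rows. As $y^TM\ge0$, each column in $I$ has a positive entry in a row of $R$. By (★), $|I|\le|R|$. Hence the $R\times I$ submatrix is square and nonsingular.

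Solving the equations (4) for $\kappa\in R$ now shows that $\beta_j\in\langle F\rangle$ for all $j\in I$. Thus $V_\kappa\subseteq\langle F\rangle$ for all $\kappa\in R$.

If none of these subspaces is bad, we can apply $\lambda$ to (4) term by term. This gives $\sum_jM_{\kappa j}\lambda(\beta_j)=0$ for $\kappa\in R$. Summing with weights $y_\kappa$ gives $\lambda(\beta_1)=0$, although $\lambda(\varphi)=1$. □

### 4.2 Systems with Negated Variables

With negated variables, the labels used by a certificate need not lie in $\langle F\rangle$. We show that they can be moved there by corrections from a space of small dimension.

**Theorem 4.3** *If a system of size $N$ with $k$ negated variables expresses $f$, then $N^2\ge1/p_{k+5}$.*

**Proof.** Call $x_1$ and the negated variables *special*, and all other variables *ordinary*. Introduce new uncontrolled ordinary variables for partial sums, so that each constraint contains at most three ordinary variables and inputs in total. This preserves the optimum and leaves at most $N$ constraints. Apply Lemma 3.1 to the new system.

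Let $\Gamma$ be the span of the labels of the special variables. For constraints $\kappa,\kappa'$ of $S(\sigma)$, where $\kappa'$ has left-hand side $x_i$, put
$$\Gamma_{\kappa'}=\Gamma+\mathbb R\beta_i,\qquad V_{\kappa,\kappa'}=V_\kappa+\Gamma_{\kappa'} .$$
There are at most $N^2$ spaces $V_{\kappa,\kappa'}$, each of dimension at most $3+(k+1)+1$. It suffices to show that for every tight $F$, some $V_{\kappa,\kappa'}\cap\langle F\rangle$ is bad. Suppose instead that $\lambda$ is linear on all these intersections. Then it is also linear on every $\Gamma_{\kappa'}\cap\langle F\rangle$ and on $\Gamma\cap\langle F\rangle$.

*Decomposing the certificate.* Let $y$ be a certificate for $F$. Let $M'$ consist of the ordinary columns of $M$, and put $\gamma_\kappa=\sum_{j\text{ special}}M_{\kappa j}\beta_j\in\Gamma$. The vector $y$ lies in the pointed cone
$$C=\{z\ge0:\ z^TM'=0,\ \operatorname{supp}z\subseteq\operatorname{supp}y\}.$$
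For $z\in C$ put $g(z)=\sum_\kappa z_\kappa\gamma_\kappa$. Summing (4) with weights $z$ shows that $g(z)\in\Gamma\cap\langle F\rangle$. Therefore $\lambda\circ g$ is additive on $C$. Also $g(y)=\beta_1=\varphi$. We reach a contradiction by proving $\lambda(g(z))=0$ for every $z$ generating an extreme ray of $C$.

*One more label suffices.* Let $R$ be the support of such a $z$. By extremality, the rows of $M'$ in $R$ have rank $|R|-1$. Let $I$ be the set of ordinary columns with a nonzero entry in these rows. Since $z^TM'=0$, each of them has a positive entry there. By (★), $|I|\le|R|$, and every variable in $I$ is the left-hand side of a constraint.

Consequently, deleting at most one column of the $R\times I$ submatrix leaves linearly independent columns. Let $\kappa'$ be a constraint whose left-hand side is the deleted variable, or any constraint if no deletion is needed. Solving (4) for the remaining labels gives
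$$\beta_j\in\langle F\rangle+\Gamma_{\kappa'}\qquad(j\in I).$$

*Projecting.* Choose a linear projection $\Pi$ of $\langle F\rangle+\Gamma_{\kappa'}$ onto $\langle F\rangle$ whose kernel is contained in $\Gamma_{\kappa'}$. Applying it to (4), we get for $\kappa\in R$
$$\sum_{j\in I}M_{\kappa j}\,\Pi\beta_j+\Pi\gamma_\kappa=\sum_eB_{\kappa e}\chi_e .$$
The projection changes a vector only by an element of $\Gamma_{\kappa'}$. So every term of this equation lies in $V_{\kappa,\kappa'}\cap\langle F\rangle$, where $\lambda$ is linear. Hence
$$\sum_{j\in I}M_{\kappa j}\,\lambda(\Pi\beta_j)+\lambda(\Pi\gamma_\kappa)=0 .$$
Sum these equations with weights $z_\kappa$. The first terms cancel because $z^TM'=0$. All $\Pi\gamma_\kappa$ lie in $\Gamma_{\kappa'}\cap\langle F\rangle$, so what remains is $\lambda(\Pi g(z))=0$. Since $g(z)\in\langle F\rangle$, we have $\Pi g(z)=g(z)$, and the proof is complete. □

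## 5 Maximum Flow

Let $H$ be a graph on $n$ vertices. Form an undirected network by adding vertices $s,t$ and edges $si$, $it$ for every vertex $i$ of $H$. Let $E$ be its edge set, and let $\mathrm{flow}_H(c)$ be its maximum $s$–$t$ flow value under capacities $c$. By the max-flow min-cut theorem,
$$\mathrm{flow}_H(c)=\min_{U\subseteq V(H)}c(F_U),$$
where $F_U$ is the set of edges with exactly one end in $U\cup\{s\}$. We write $\binom a{\le r}=\sum_{j\le r}\binom aj$.

**Theorem 5.1** *For every $d\ge3$ there is $\gamma>0$ such that the following holds for every graph $H$ with $n$ vertices, maximum degree at most $d$, and treewidth $\tau\ge4$.*

1. *Every monotone system expressing $\mathrm{flow}_H$ has at least $2^{\gamma\tau}$ constraints.*
2. *Every system of size $N$ with $k$ negated variables expressing $\mathrm{flow}_H$ satisfies $N^2\ge2^{\gamma\tau}\big/\binom{dn}{\le k+5}$.*
3. *Some monotone system of size $O(\tau2^\tau n)$, without controlled variables, has optimum $\mathrm{flow}_H(c)$ for all $c\ge0$.*

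We first set up the subspace, the test, and the distribution.

### 5.1 Saturated Networks

Color $H$ properly with colors $1,\dots,d+1$, and direct each edge toward the larger color. Direct the other edges away from $s$ and into $t$. Let $\Lambda$ be the space of real edge vectors that satisfy flow conservation at every vertex of $H$. Let $\varphi(c)=\sum_ic_{si}$.

Let $P_i$ be the unit flow along $s\to i\to t$. For an arc $i\to j$, let $P_{ij}$ be the unit flow along $s\to i\to j\to t$. These vectors form a basis of $\Lambda$, and their sum is positive. A positive $c\in\Lambda$ is itself a flow saturating every edge, so $\mathrm{flow}_H(c)=\varphi(c)$.

Call $U\subseteq V(H)$ *closed* if no arc of $H$ enters it. In that case all edges of $F_U$ point away from $U\cup\{s\}$, so $F_U$ is tight.

For closed $U$, a functional $\beta$ belongs to $\langle F_U\rangle$ if and only if, for every arc $i\to j$,
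$$\begin{aligned}\beta(P_{ij})&=\beta(P_j)&&\text{when } i,j\in U,\\ \beta(P_{ij})&=\beta(P_i)&&\text{when } i,j\notin U.\end{aligned}\tag{5}$$
To see this, note that the corresponding differences $P_{ij}-P_j$ and $P_{ij}-P_i$ vanish on $F_U$. Conversely, let $c\in\Lambda$ vanish on $F_U$. Subtracting multiples of these differences makes $c$ zero on all edges of $H$, leaving a combination of the $P_i$. The $P_i$ are edge-disjoint and each meets $F_U$, so this combination is zero. Thus the differences span the vectors of $\Lambda$ that vanish on $F_U$, which proves (5).

### 5.2 The Majority Test

A *balanced separator* for $W\subseteq V(H)$ is a vertex set $X$ such that each component of $H-X$ contains at most half of $W$. We use the standard fact that if every $W$ has a balanced separator with at most $q$ vertices, then the treewidth is at most $3q$ [7, Section 11.2]. Fix a set $W$ all of whose balanced separators have at least $\tau/3$ vertices. Since $W$ is itself such a separator and $\tau\ge4$, we have $|W|\ge2$.

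If more than half of the numbers $\beta(P_i)$, $i\in W$, are equal, let $\lambda(\beta)$ be their common value. Otherwise let $\lambda(\beta)=0$. We have $\varphi(P_i)=1$ for all $i$, while $\chi_e(P_i)\neq0$ for at most one $i$. So $\lambda$ is a test.

Let $V$ be a bad subspace. Call vertices $i,j$ *equivalent* if $\beta(P_i)=\beta(P_j)$ for all $\beta\in V$. If the class of some $i$ contained more than half of $W$, then $\lambda$ would coincide on $V$ with the linear function $\beta\mapsto\beta(P_i)$. Hence no class does.

Call an arc *split* if its ends are inequivalent. Deleting one end of every split arc leaves components that lie within classes, so the deleted vertices form a balanced separator. Therefore **every bad subspace has at least $\tau/3$ split arcs.**

### 5.3 Random Cuts

Mark each vertex of $H$ independently with probability $1/2$. Let $R_i$ be the set of vertices reachable from $i$ in the oriented graph $H$, including $i$. Let $U$ consist of those $i$ for which $R_i$ contains a marked vertex. Then $U$ is closed, and we take $F=F_U$.

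A directed path in $H$ has at most $d$ arcs. Put $D=1+d+\dots+d^d$. Then $|R_i|\le D$, and each vertex lies in $R_i$ for at most $D$ values of $i$.

**Proof of Theorem 5.1.** Let $V$ be bad, and let $i\to j$ be a split arc. The two equations in (5) cannot both hold throughout $V$. Thus $V\subseteq\langle F_U\rangle$ rules out one of the events "$i,j\in U$" and "$i,j\notin U$", and $V$ determines which. Each of these events depends only on the marks in $R_i$. The first occurs if $j$ is marked, and the second if no vertex of $R_i$ is marked. So each has probability at least $2^{-D}$.

A set $R_i$ meets $R_{i'}$ for at most $D^2$ values of $i'$, and each $i'$ is the tail of at most $d$ arcs. We can therefore choose greedily at least $\tau/(3dD^2)$ split arcs whose tails have pairwise disjoint sets $R_i$. The events ruled out for these arcs are independent. Consequently,
$$p\le(1-2^{-D})^{\tau/(3dD^2)}=2^{-\gamma\tau},$$
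where $\gamma>0$ depends only on $d$. Theorem 4.2 gives the first claim.

For the second, let $\dim V\le r$. As $U$ varies, at most $2|E(H)|\le dn$ different equations occur in (5). The space $V\cap\langle F_U\rangle$ is obtained from $V$ by imposing at most $r$ of them. So it is one of at most $\binom{dn}{\le r}$ fixed subspaces. Each bad one among these is contained in $\langle F_U\rangle$ with probability at most $p$. Hence $p_r\le\binom{dn}{\le r}p$, and Theorem 4.3 applies.

For the third claim, use the usual dynamic program on a nice tree decomposition with $O(\tau n)$ nodes [5, Chapter 7]. For each node and each assignment of its bag to the two sides of the cut, it stores the least capacity of a consistent partial cut, charging every edge once. Each entry is zero, an earlier entry, a minimum or sum of two earlier entries, or an earlier entry plus a capacity. This is a monotone system of the stated size. □

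**Corollary 5.2** *There are $\delta>0$ and infinitely many cubic graphs $H$ such that every system expressing $\mathrm{flow}_H$ has more than $\delta n$ negated variables or size at least $2^{\delta n}$.*

**Proof.** Cubic expanders have treewidth at least $\alpha n$ for a constant $\alpha>0$. For small $\delta$ and large $n$, we have $\binom{3n}{\le\delta n+5}\le2^{\gamma\alpha n/2}$. Apply the second claim of Theorem 5.1, with $\delta\le\gamma\alpha/4$. □

These networks have $7n/2$ edges. The usual flow program thus has size $O(n)$ and $O(n)$ negated variables. By Section 2.3, the corollary also gives size $2^{\Omega(n)}$ for discounted, stopping stochastic, and mean payoff games with value $\mathrm{flow}_H(c)$, when their rewards are nondecreasing affine functions of $c$.

## 6 Assignment and Traveling Salesman

For an $n\times n$ cost matrix $c$, let $\mathrm{asg}_n(c)=\min_\pi\sum_ic_{i\pi(i)}$, over all permutations $\pi$. Let $\mathrm{tsp}_n(c)$ be the same minimum over permutations with a single cycle.

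**Theorem 6.1** *Let $n\ge2$ and $h=\lfloor n/2\rfloor$.*

1. *Every monotone system expressing $\mathrm{asg}_n$ has at least $\binom nh$ constraints. For $\mathrm{tsp}_n$ the bound is $\frac1n\binom nh$.*
2. *There is $\delta>0$ such that, for large $n$, every system with at most $\delta n$ negated variables expressing either function has size at least $2^{\delta n}$.*

**Proof.** Let $A_i$ and $C_j$ be the incidence matrices of row $i$ and column $j$, and let $\Lambda$ be their span. All permutations have the same cost $\varphi(c)$ for $c\in\Lambda$, so all are tight. The members of $\Lambda$ vanishing on $\pi$ are spanned by the matrices $A_i-C_{\pi(i)}$. Hence
$$\beta\in\langle\pi\rangle\iff\beta(A_i)=\beta(C_{\pi(i)})\text{ for all }i.\tag{6}$$
Let $\lambda(\beta)$ be the value taken by more than half of the numbers $\beta(A_i)$, or zero if there is none. As in Section 5.2, this is a test. Let $\pi$ be uniformly random.

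Given a bad subspace $V$, group the rows and columns according to the linear function that evaluation at $A_i$ or $C_j$ defines on $V$. No group contains more than $h$ rows, since otherwise $\lambda$ would be linear on $V$. By (6), $V\subseteq\langle\pi\rangle$ forces $\pi$ to match rows to columns within groups.

Fix a partial matching $T$ of size $j\le h$, and let $m_1,m_2,\dots\le h$ count the rows in each group that $T$ leaves unmatched. The number of permutations containing $T$ and satisfying $V\subseteq\langle\pi\rangle$ is at most
$$\prod_am_a!\ \le\ h!\,(n-j-h)! .\tag{7}$$
The inequality holds because $(h,n-j-h)$ majorizes $(m_a)$ and $\log m!$ is convex. For $j=0$ we obtain $p\le1/\binom nh$.

Now let $V$ be any subspace of dimension at most $r\le h$. By (6), $V\cap\langle\pi\rangle$ is obtained from $V$ by imposing the equations of some $T\subseteq\pi$ of size $j\le r$. There are $\binom nj\,n!/(n-j)!$ partial matchings of size $j$. For each one that defines a bad subspace, apply (7) to that subspace. This gives
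$$p_r\le\sum_{j\le r}\frac{\binom nj}{\binom{n-j}h}\le\frac1{\binom nh}\sum_{j\le r}\binom nj^2,$$
where the last step uses $\binom nj\binom{n-j}h=\binom nh\binom{n-h}j\ge\binom nh$. For $r\le\delta n+5$, with $\delta$ small and $n$ large, this is at most $2^{-n/2}$.

Theorems 4.2 and 4.3 give the claims for assignment. A fraction $1/n$ of the permutations have a single cycle, so conditioning on this event multiplies $p$ and $p_r$ by at most $n$. The claims for $\mathrm{tsp}_n$ follow. □

**Remark.** Dynamic programming over subsets gives monotone systems of size $O(n2^n)$ for assignment and $O(n^22^n)$ for the traveling salesman problem. Assignment is also the maximum of $\sum_iu_i-\sum_jv_j$ subject to $u_i\le v_j+c_{ij}$. This system has size $O(n^2)$ and $n$ negated variables, so the threshold in the second claim has the right order for assignment. □

## 7 Bounded Capacities

So far one system had to serve for arbitrarily large inputs. Call a system *$b$-correct* if $\mathrm{val}(c)=\mathrm{flow}_H(c)$ for all integer capacities in $[1,2^b]$. In this section all coefficients are rational. The encoding of a system lists its inputs, so its length is at least $|E|$.

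### 7.1 Polynomially Many Bits Force the Lower Bound

**Proposition 7.1** *There is a polynomial $Q$ such that every $b$-correct system of encoding length $L$, with $b\ge Q(L)$, expresses $\mathrm{flow}_H$.*

**Proof.** Call a number or vector *short* if its length is bounded by a fixed polynomial in $L$. In dimension polynomial in $L$, a nonempty polyhedron defined by short inequalities has a short point, and its vertices are short, however many inequalities there are [15, Chapter 10].

Each admissible $S(\sigma)$ is thus feasible at a short input. So there is a short positive integer $\mu_0$ such that all of them are feasible whenever all capacities are at least $\mu_0$. Correctness at $(\mu_0,\dots,\mu_0)$ shows that $Z$ is finite. By (2), there is a short $\Delta$ such that
$$|\mathrm{val}(\mu c)-\mu Z(c)|\le \Delta$$
for all positive integer $c$ and all $\mu\ge\mu_0$.

Suppose $Z\ne\mathrm{flow}_H$. Consider the linear functions $y^TBc$ in (2) together with the functions $c(F_U)$. Divide the positive orthant by all hyperplanes on which two distinct ones agree. On each open cell, $Z$ and $\mathrm{flow}_H$ each coincide with one of these functions. By continuity they coincide with different functions on some cell, and then they differ at every point of it.

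That cell contains a short integer point $c$, at which the difference is a short nonzero number. For a sufficiently large short integer $\mu$, we get $\mathrm{val}(\mu c)\ne\mathrm{flow}_H(\mu c)$. This contradicts $b$-correctness if $Q$ is large enough. □

### 7.2 Large Capacities Are Essential

The next construction shows that our hypothesis on the inputs cannot be dropped. It uses double-rail encoding, in a form reminiscent of Berkowitz's pseudo-complements [2].

**Proposition 7.2** *For every $H$ and $b$, there is a $b$-correct monotone system of encoding length polynomial in $n$ and $b$.*

**Proof.** Let $\xi$ be a variable. Let $\psi(\xi)$ be computed from $\xi$ by a circuit with constants, addition, $\max$, and multiplication by rationals of either sign. We claim that, for some $\Theta\ge0$, monotone circuits of polynomial encoding length compute both $\Theta\xi+\psi(\xi)$ and $\Theta\xi-\psi(\xi)$.

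For $\psi=\xi$ use the pair $(2\xi,0)$, and for a constant $w$ use $(w,-w)$. Sums and nonnegative multiples are taken componentwise, and a change of sign swaps the pair. For a maximum, first equalize the two values of $\Theta$ by adding nonnegative multiples of $\xi$. Then take the maximum of the first components and the minimum of the second. This proves the claim, and we may arrange $\Theta>0$.

Write the first circuit as a monotone system with output variable $x_\psi$. For any $q$ with nonnegative coefficients, the monotone constraint
$$\xi\le(x_\psi+q(c))/\Theta$$
can be satisfied exactly when $\psi(\xi)+q(c)\ge0$. So we can impose any condition of this form.

Starting with $\rho_m=\xi$, define for $i=m-1,\dots,0$
$$a_i=\max(0,\min(1,\rho_{i+1}-2^i+1)),\qquad\rho_i=\rho_{i+1}-2^ia_i .$$
The conditions $\rho_0=0$ and $\min(a_i,1-a_i)\le0$ for all $i$ hold exactly when $\xi$ is an integer in $[0,2^m)$. The $a_i$ are then its bits. Impose these conditions.

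Read the leading bits as a number $T$. Read the remaining $m'$ bits as two numbers per edge, whose difference is the flow on that edge. Polynomially many bits suffice. Flow conservation, the capacity bounds, and the requirement that $T$ equal the flow value are all conditions of the permitted form.

Finally, use the same device to force $x_1$ to be an integer in $[0,2^m)$, and add $x_1\le\xi/2^{m'}$. The optimum is the largest possible $T$. By integrality of maximum flows, it equals $\mathrm{flow}_H(c)$. □

**Corollary 7.3** *Fix $d$. For graphs $H$ with $n$ vertices, maximum degree at most $d$, and treewidth $\tau$, and for $b\ge1$, the least encoding length of a $b$-correct rational monotone system is $(n+\min(b,2^\tau))^{\Theta(1)}$.*

**Proof.** The upper bound follows from Proposition 7.2 and the dynamic program in Theorem 5.1. For the lower bound, the length $L$ is at least $n$, which settles the case $\tau\le3$. Otherwise, either $Q(L)>b$, or Proposition 7.1 and Theorem 5.1 give $L\ge2^{\gamma\tau}$. □

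## 8 Conclusions

For formulations valid at all capacities, the assertion of [3] about Maximum Flow holds in a strong form. On expander networks, subexponential size requires linearly many negated variables. Several questions are left open.

1. Does the first claim of Theorem 5.1 hold with $\gamma$ independent of the degree?
2. Which two-terminal networks have monotone systems of polynomial size when the terminals are not adjacent to all vertices? Treewidth alone cannot decide this. In a planar network with $s$ and $t$ on one face, a minimum cut is a shortest path in the dual graph.
3. Does a bound $2^{\Omega(n)}$ hold for approximating $\mathrm{flow}_H$ on expanders within a factor $1+1/\mathrm{poly}(n)$? Our labels require the asymptotic value to be exact.
4. How many negated variables are needed for polynomial size when $H$ is a square grid with $n$ vertices? Theorem 5.1 gives $\Omega(\sqrt n/\log n)$, and the usual program uses $O(n)$.
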